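# A noise-corrected spectral threshold for stochastic SIS epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition $\beta\lambda_1(A)<\delta$ governs the deterministic SIS model on a network, but it is conservative for the stochastic epidemic that this model approximates. We show that the discrepancy is measured by the noise index of the linearized model. We raise the recovery rate of each node by its excess noise variance. For every connected graph whose maximum degree is at most a small constant times $\lambda_1(A)^2$, we prove that the extinction rate of the stochastic epidemic changes regime at the stability boundary of this corrected system, up to an explicit error. For networks sampled from a connected piecewise Lipschitz graphon with degree function bounded away from zero, and with degrees of order $d$ where $\log^3N\ll d\ll\sqrt N$, we find the critical ratio $\delta/\beta$ up to $o(1)$. It is closer to the graphon prediction than to the largest eigenvalue of the actual network. For local limits of finite vertex-transitive graphs on which random walks rarely return, we obtain the critical value to second order with an error bound. This includes spread-out lattices in dimensions three and four.

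## I. Introduction

Epidemics on large networks are usually studied through deterministic models, because the underlying Markov chain has exponentially many states. For the Susceptible-Infected-Susceptible (SIS) epidemic with infection rate $\beta$, recovery rate $\delta$ and adjacency matrix $A$, the deterministic model loses stability at $\delta/\beta=\lambda_1(A)$. On the stable side, the stochastic epidemic dies out quickly [2], [3]. The converse fails, since infected nodes are correlated and waste part of their transmissions on each other.

Vizuete, Frasca and Garin [1] represent unmodeled effects by adding noise to the linearized model. They express the resulting mean-square deviation, or *noise index*, through the adjacency spectrum, and they approximate the index and the stability condition by means of a graphon. Two questions follow. What does the index say about the stochastic epidemic? How much accuracy is lost when the network is replaced by its graphon?

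Several corrections to the spectral threshold are known. Pair approximations apply to any network but are heuristic [4], and moment bounds give rigorous sufficient conditions for extinction [5]. For Erdős–Rényi graphs of large constant mean degree, the threshold is known to first order [6]. For the lattice $\mathbb Z^k$ with large range $L$, Bramson, Durrett and Swindle [7] found the order of the correction, and Durrett and Perkins [8] found its constant for $k\ge2$. For $k>4$, van der Hofstad and Sakai [9] used the lace expansion to obtain it with error $O(L^{-2k})$. They left a quantitative version for $k=3,4$ open.

The aim of this work is to show that, without any lattice structure, the correction is a noise index. Let $1+v_x$ be the factor by which the network amplifies the noise variance at node $x$, when noise intensities are proportional to eigenvector centrality. The corrected threshold is
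$$
\delta/\beta=\lambda_1\big(A-\lambda_1(A)\operatorname{Diag}(v)\big). \tag{1}
$$
Our main result, Theorem 1, applies to every connected graph whose maximum degree is at most a small constant times $\lambda_1(A)^2$. Outside an explicit margin around (1), it bounds the extinction rate from below on one side and from above on the other. Exponentially long survival is proved under additional assumptions, which include a spectral gap and comparable centralities.

Two applications follow. Theorem 2 gives the second-order threshold for sparse samples of a graphon, under the assumptions listed in the abstract. Theorem 3 extends the formula of [9], for uniform infection rates, to local limits of finite vertex-transitive graphs with a small expected number of random walk returns. It gives the errors $O(L^{-9/2})$ for $k=3$ and $O(L^{-8}\log L)$ for $k=4$.

The proofs build on three known ideas. Covariances correct the mean in refined mean-field theory [10], [11]. Resolvent equations can be truncated by particle number [12]. Survival can be proved through the second moment of a linear system [13], [14], although counting all infection paths in this way overestimates the correction by a factor of about two. We avoid that loss by counting connections across long time blocks.

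We first define the index and establish its properties (Section II). We then analyze the stochastic epidemic (Section III) and treat graphons and transitive graphs (Section IV). Examples (Section V) and open questions (Section VI) close the paper.

## II. Graphs and the Noise Index

This section contains the deterministic facts used later.

### A. Basic Notions

Let $G$ be a connected simple graph on a set $V$ of $N\ge2$ nodes, with maximum degree $\Delta$. Write $\lambda=\lambda_1(A)$, let $\phi>0$ be the corresponding unit eigenvector, and set
$$
P=A/\lambda,\qquad p_t=e^{t(P-I)}.
$$
The eigenvalues of $P$ are $1=\nu_1>\nu_2\ge\dots\ge\nu_N\ge-1$.

We use $\le$ for the entrywise order, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for linear maps. Recall that $0\le Q\le Q'$ implies $\|Q\|\le\|Q'\|$. The arrays $U,O,Z,E,Y$ below, indexed by pairs or triples of nodes, are treated as vectors. Thus $p_t^{\otimes2}U=p_tUp_t$. The letters $c,C$ denote positive constants that may change between occurrences and are universal unless stated otherwise.

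For a symmetric matrix $Q$, let $\mathsf L(Q)=\operatorname{Diag}\big((Q\phi)_x/\phi_x\big)-Q$. This is linear in $Q$, and
$$
f^T\mathsf L(Q)f=\tfrac12\sum_{x,y}Q_{xy}\phi_x\phi_y\big(f_x/\phi_x-f_y/\phi_y\big)^2 .
$$
Consequently,
$$
Q\le Q'\ \Longrightarrow\ \mathsf L(Q)\preceq\mathsf L(Q'). \tag{2}
$$
Comparing eigenvalues also gives
$$
\mathsf L\big((I+P)p_t\big)\preceq(I-P)+2(I-p_t)\preceq(1+2t)(I-P). \tag{3}
$$

### B. A Local Noise Index

For $0<\kappa\le1/2$, consider the linearized SIS model with stability margin $\kappa$,
$$
\dot{\mathbf x}=\big(P-(1+\kappa)I\big)\mathbf x+n(t).
$$
The components of $n$ are independent white noises with intensities proportional to $\phi_x$.

**Definition 1 (Excess noise).** Let $1+v_x$ be the stationary variance at node $x$, divided by its value when the coupling $P$ is removed:
$$
1+v_x=\frac{2(1+\kappa)}{\phi_x}\int_0^\infty e^{-2\kappa t}\sum_yp_t(x,y)^2\phi_y\,dt. \tag{4}
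$$
The *threshold shift* is $s=1-\lambda_1\big(P-\operatorname{Diag}(v)\big)$.

On a vertex-transitive graph, $v$ is constant and
$$
s=\frac1N\sum_i\frac{1+\kappa}{1+\kappa-\nu_i}-1=\frac{2\delta}{\sigma^2}J_G^{\rm noise}-1 .
$$
Here $J_G^{\rm noise}=\frac{\sigma^2}{2N}\sum_i(\delta-\beta\lambda_i(A))^{-1}$ is the index of [1], evaluated at $\delta=(1+\kappa)\beta\lambda$.

Errors will be measured by
$$
j(t)=\max_x(P^2p_t)_{xx},\qquad J_0=\int_0^\infty e^{-\kappa t}j(t)\,dt,\qquad J_1=\int_0^\infty(1+t)e^{-\kappa t}j(t)\,dt .
$$
The function $j$ is nonincreasing and bounds every entry of $P^2p_t$. It satisfies $j(t)\ge e^{-2t}j(0)$ and $j(0)=\Delta/\lambda^2$. With Chebyshev's integral inequality, these facts give
$$
1/\lambda\le j(0)\le3J_0,\qquad J_0\le J_1\le2J_0/\kappa. \tag{5}
$$
On a vertex-transitive graph, $\operatorname{tr}P=0$ implies $s=J_0/(1+\kappa)$.

**Definition 2 (Admissible margin).** The number $\kappa\in(0,1/2]$ is *admissible* if $J_0\le c_0\kappa$, where $c_0$ is a sufficiently small universal constant.

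Since $J_0\le\Delta/(\kappa\lambda^2)$, an admissible margin exists whenever $\Delta\le c_0\lambda^2/4$. From now on, $\kappa$ is admissible.

### C. The Pair Kernel

Define $D:\mathbb R^V\to\mathbb R^{V\times V}$ and its adjoint by
$$
(Df)_{yz}=P_{yz}(f_y+f_z),\qquad(D^*U)_y=\sum_zP_{yz}(U_{yz}+U_{zy}).
$$
The kernel
$$
S_t=\tfrac12D^*p_t^{\otimes2}D=(Pp_t)\circ(Pp_t)+(P^2p_t)\circ p_t
$$
describes two lines of infection that separate and collide after time $t$. It is entrywise nonnegative and positive semidefinite.

**Lemma 1 (Kernel bounds).** *The entries of $Pp_t$ are at most $3j(t/4)$, and*
$$
S_t\le3j(t/4)(I+P)p_t,\qquad\|S_t\|\le6j(t/4). \tag{6}
$$
*If $T\le1/\kappa$ and*
$$
Z=\int_0^Tp_a^{\otimes2}Df_a\,da,\qquad\|f_a\|\le1, \tag{7}
$$
*then, for all $u\ge0$,*
$$
\langle Z,p_u^{\otimes2}Z\rangle\le C\min\{J_1,\ T^2j(u/4)\}. \tag{8}
$$

*Proof.* For $\nu\in[-1,1]$ we have
$$
0\le\nu e^{-t}(e^{t\nu}-1)\le2\nu^2e^{-t(1-\nu)/4}.
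$$
This is immediate for $\nu\ge1/2$. For $\nu<1/2$, use $|e^{t\nu}-1|\le t|\nu|e^{t\max(\nu,0)}$ and $te^{-3t/8}\le1$. Hence $0\preceq Pp_t-e^{-t}P\preceq2P^2p_{t/4}$, so the entries of $Pp_t-e^{-t}P$ are at most $2j(t/4)$. Moreover, $e^{-t}P_{xy}\le e^{-t}j(0)\le j(t/4)$. This proves the first claim, and (6) follows.

The left side of (8) equals
$$
2\int_0^T\!\!\int_0^T\langle f_a,S_{u+a+b}f_b\rangle\,da\,db\le12\int_0^T\!\!\int_0^Tj\Big(\frac{u+a+b}4\Big)da\,db .
$$
This is at most $12T^2j(u/4)$. It is also at most $12\int_0^{2/\kappa}t\,j(t/4)\,dt\le CJ_1$. ∎

The next lemma connects collisions with noise.

**Lemma 2 (Collisions and noise).** *Let $\hat S=\int_0^\infty e^{-2\kappa t}S_t\,dt$, and let $s'$ be the smallest eigenvalue of $I-P+\hat S$. Then*
$$
\hat S\phi=(1+\kappa)\,v\circ\phi,\qquad0\le v_x\le24J_0,\qquad|s'-s|\le C\kappa J_1,
$$
*and $s,s'\in[0,\kappa/2]$.*

*Proof.* The function $F(t)=e^{tP}\circ e^{tP}$ satisfies $F(0)=I$, $F'(0)=0$ and $F''(t)=2e^{2t}S_t$. With $z=2(1+\kappa)$, two integrations by parts give
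$$
2\hat S=z\Big(z\int_0^\infty e^{-zt}F(t)\,dt-I\Big).
$$
Applying both sides to $\phi$ and using (4) proves the identity. The bounds on $v$ follow from (6), and they imply $0\le s\le24J_0$.

The identity says that $\hat S=(1+\kappa)\operatorname{Diag}(v)-\mathsf L(\hat S)$. By (2), (3) and (6), we have $0\preceq\mathsf L(\hat S)\preceq CJ_1(I-P)$. Therefore
$$
(1-CJ_1)s\le s'\le(1+\kappa)s .
$$
The remaining claims follow from $J_0\le\min\{c_0\kappa,J_1\}$. ∎

## III. Stochastic SIS Epidemics

Each infected node recovers at rate $\delta$ and infects each susceptible neighbor at rate $\beta$. We choose the time unit so that $\beta\lambda=1$, and write
$$
\delta=1-\varepsilon,\qquad\Lambda=\varepsilon-s=\lambda_1\big(P-\operatorname{Diag}(v)\big)-\delta .
$$
The deterministic threshold is $\varepsilon=0$, and (1) is $\Lambda=0$. Throughout this section we assume $0\le\varepsilon\le\kappa$, so that $|\Lambda|\le\kappa$. Other values of $\varepsilon$ can be compared with these by monotonicity.

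Let $\xi_t^B$ be the infected set at time $t$ when $B$ is initially infected. Let $\zeta$ be the extinction time of $\xi^V$.

### A. Moment Equations

We use the graphical construction [15], with recovery marks at rate $\delta$ and arrows $x\to y$ at rate $P_{xy}$. In this construction, $\xi_t^B=\bigcup_{x\in B}\xi_t^x$. By time reversal, the random matrix $(\mathbf 1\{y\in\xi_t^x\})_{x,y}$ has the same law as its transpose. Its mean $\tau_t$ is therefore symmetric, and a union bound gives $\tau_{t+u}\le\tau_t\tau_u$.

Let $m_y$, $U_{yz}$ and $Y_{yzw}$ be the probabilities that all the indicated nodes are infected at time $t$. Entries with a repeated index are set to zero. Applying the generator gives the exact equations
$$
\dot m=(P-\delta I)m-\tfrac12D^*U, \tag{9}
$$
$$
\dot U=PU+UP-2\delta U+Dm-E, \tag{10}
$$
where
$$
E=\operatorname{Diag}(D^*U)+2P\circ U+E',\qquad E'_{yz}=\sum_w(P_{yw}+P_{zw})Y_{yzw}.
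$$
The first term of $E$ keeps the diagonal of $U$ at zero. The other two remove transmissions to nodes that are already infected.

Put $D_3=D\otimes I$, so that $E'$ is the symmetric part of $D_3^*Y$. Let $\Pi$ be the orthogonal projection onto symmetric three-index arrays. Dropping the requirement that the target of a transmission be susceptible gives
$$
\dot Y\le(P^{(1)}+P^{(2)}+P^{(3)}-3\delta)Y+3\Pi D_3U, \tag{11}
$$
where $P^{(i)}$ acts on the $i$th index.

Define
$$
K_t=e^{\varepsilon t}p_t,\qquad H_t=\int_0^tK_a^{\otimes2}DK_{t-a}\,da .
$$
Since $U,E\ge0$, equations (9) and (10) imply, for the initial set $B$,
$$
\tau_t\le K_t,\qquad U(t)\le K_t^{\otimes2}U(0)+H_t\mathbf 1_B. \tag{12}
$$
If $B$ is a single node, then $U(0)=0$. Time reversal thus gives
$$
\mathbb P(y\in\xi_t^x\cap\xi_t^{x'})\le(H_te_y)_{xx'}\qquad(x\ne x'). \tag{13}
$$
Finally, (8) shows that $\|H_t\|^2\le CJ_1$ for $t\le1/\kappa$.

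### B. Growth of the Mean

Set $q=2\kappa+2\varepsilon$ and $R=\int_0^\infty e^{-qt}\tau_t\,dt$. Then $qR$ is the mean infection matrix at an independent exponential time. In what follows, $C_*$ is a sufficiently large universal constant.

**Proposition 1 (Corrected growth rate).** *If $\Lambda\le-C_*\kappa J_1$, then $\|qR\|\le1-|\Lambda|/(8\kappa)$. If $\Lambda\ge C_*\kappa J_1$, then $\|qR\|\ge1+\Lambda/(8\kappa)$.*

*Proof.* Fix $f\ge0$, and sum the moments of the processes $\xi^x$ with weights $f_x$. Denote their Laplace transforms at $q$ by hats, so that $\hat m=Rf$. Let $\mathcal G=\int_0^\infty e^{-2\kappa t}p_t^{\otimes2}dt$. Equation (10) gives $\hat U=\mathcal G(D\hat m-\hat E)$. Substituting in (9), we obtain
$$
Q\hat m=f+\tfrac12D^*\mathcal G\hat E,\qquad Q=(2\kappa+\varepsilon)I+I-P+\hat S. \tag{14}
$$

We now bound the term containing $\hat E$. By (6),
$$
\|\mathcal GD\|^2=\|D^*\mathcal G^2D\|=\Big\|\int_0^\infty2te^{-2\kappa t}S_t\,dt\Big\|\le CJ_1 .
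$$
Since $0\le\hat U\le\mathcal GD\hat m$, it follows that
$$
\|\hat U\|\le C\sqrt{J_1}\,\|\hat m\|,\qquad\|D^*\hat U\|\le CJ_0\|\hat m\| .
$$

Consider the three parts of $\hat E$ in turn. First, $D^*p_t^{\otimes2}\operatorname{Diag}(h)=2[(Pp_t)\circ p_t]h$ has norm at most $6j(t/4)\|h\|$. The diagonal part therefore contributes at most $CJ_0^2\|\hat m\|$ to (14).

Second, (5) gives $\|P\circ\hat U\|\le3J_0\|\hat U\|$.

Third, $q-3\varepsilon\ge\kappa$, so (11) yields
$$
\hat Y\le3\int_0^\infty e^{-\kappa t}p_t^{\otimes3}\Pi D_3\hat U\,dt .
$$
Because $\Pi$ commutes with $p_t^{\otimes3}$,
$$
\|D_3^*p_t^{\otimes3}\Pi D_3\|\le\|p_{t/2}^{\otimes3}D_3\|^2\le\|p_{t/2}^{\otimes2}D\|^2=2\|S_t\| .
$$
Hence $\|\hat E'\|\le CJ_0\|\hat U\|$.

Combining these estimates with $\|\hat m\|\le\|f\|/(2\kappa)$ gives
$$
\|D^*\mathcal G\hat E\|\le CJ_0J_1\|\hat m\|\le CJ_1\|f\| .
$$
Splitting a general $f$ into positive and negative parts shows that $\|QR-I\|\le CJ_1$. The smallest eigenvalue of $Q$ is $\kappa'=2\kappa+\varepsilon+s'\in[2\kappa,4\kappa]$. By Lemma 2,
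$$
\|qR\|=\frac q{\kappa'}+O(J_1)=1+\frac{\varepsilon-s'}{\kappa'}+O(J_1)=1+\frac\Lambda{\kappa'}+O(J_1).
$$
Both claims follow. ∎

**Lemma 3 (A growing block).** *If $\Lambda\ge C_*\kappa J_1$, there is $T\in[1/(2\kappa),1/\kappa]$ such that $\mu=\|\tau_T\|$ satisfies $1+\Lambda/(16\kappa)\le\mu\le e$.*

*Proof.* Let $\mu_*=\max_{t\le1/\kappa}\|\tau_t\|$, which lies in $[1,e]$. Submultiplicativity gives $\|\tau_t\|\le\mu_*^{\lceil\kappa t\rceil}$. Since $q\ge2\kappa$,
$$
\|qR\|\le1+(\mu_*-1)\sum_{n\ge0}\mu_*^ne^{-2n}\le1+2(\mu_*-1).
$$
By Proposition 1, $\mu_*\ge1+\Lambda/(16\kappa)$. In particular, the maximum is attained at a positive time.

Apply the second Bonferroni inequality to the node visited at time $t$ by an infection path of duration $2t$. By (12) and (13),
$$
\tau_{2t}\ge\tau_t^2-\tfrac12H_t^*H_t .
$$
Testing against a nonnegative leading eigenvector of $\tau_t$ gives $\|\tau_{2t}\|\ge\|\tau_t\|^2-CJ_1$ for $t\le1/\kappa$. As $C_*$ is large, doubling a maximizing time does not decrease the norm. We double until we reach $[1/(2\kappa),1/\kappa]$. ∎

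### C. A Criterion for Survival

Assume $\Lambda\ge C_*\kappa J_1$, and take $T$ and $\mu$ from Lemma 3. Write $\tau=\tau_T$ and $X=\mu^{-2}\tau^{\otimes2}$, so that $\|X\|=1$.

**Proposition 2 (Survival criterion).** *There is a universal $c_1>0$ with the following property. Let $\theta>0$, and suppose that*
$$
\Gamma(Z):=\big\langle Z,(e^{\theta T}I-X)^{-1}Z\big\rangle\le c_1\Lambda/\kappa \tag{15}
$$
*for every $Z$ of the form (7) with $f_a\ge0$. Then*
$$
\mathbb P(\zeta>t)\ge e^{-\theta(t+1/\kappa)}\qquad\text{for all }t\ge0. \tag{16}
$$

*Proof.* Let $M_{xy}=\mathbf 1\{y\in\xi_T^x\}$. Let $M_1,M_2,\dots$ be its independent copies on consecutive time blocks, and put $\mathcal L=\mathbb E[M\otimes M]$. Choose a unit vector $\psi\ge0$ with $\tau\psi=\mu\psi$.

The variable $\psi^TM_1\cdots M_n\psi$ vanishes on $\{\zeta\le nT\}$. Its mean is $\mu^n$, and its second moment is at most $\|\mathcal L\|^n$. By Cauchy–Schwarz,
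$$
\mathbb P(\zeta>nT)\ge\big(\mu^2/\|\mathcal L\|\big)^n .
$$
It suffices to prove $\|\mathcal L\|\le\mu^2e^{\theta T}$.

The matrix $\mathcal L$ is symmetric and entrywise nonnegative, so we may test its quadratic form on nonnegative arrays. Write such an array as $U=\operatorname{Diag}(h)+O$, where $O$ has zero diagonal, and define
$$
\mathcal N=\int_0^T\|D^*p_a^{\otimes2}O\|\,da .
$$
Then $\|H_t^*O\|\le e^2\mathcal N$ for $t\le T$. Using (12) for the mixed terms, we get
$$
\langle U,\mathcal LU\rangle\le\mu\|h\|^2+C\|h\|\mathcal N+\mu^2\langle O,XO\rangle+\sum_{x,x',y,y'}O_{xx'}O_{yy'}\operatorname{Cov}(M_{xy},M_{x'y'}). \tag{17}
$$

To bound the covariance, reveal the graphical construction in time order. The conditional expectations of $M_{xy}$ and $M_{x'y'}$ are bounded martingales of finite variation. The covariance is therefore the expected sum of the products of their jumps.

A common jump at time $t$ requires a recovery at some $u\in\xi_{t-}^x\cap\xi_{t-}^{x'}$, or an arrow from such a node. Adding or removing an infected node $w$ changes the two martingales by at most $K_{T-t}(w,y)$ and $K_{T-t}(w,y')$, respectively. By (13), for $x\ne x'$,
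$$
\operatorname{Cov}(M_{xy},M_{x'y'})\le\int_0^T\sum_{u,w}(H_te_u)_{xx'}(I+P)_{uw}K_{T-t}(w,y)K_{T-t}(w,y')\,dt .
$$
Let $o_a$ be the diagonal of $p_aOp_a$. The last sum in (17) is then at most $C\mathcal N\int_0^T\|o_a\|\,da$. Since
$$
\dot o_a=D^*p_a^{\otimes2}O-2o_a,\qquad o_0=0,
$$
this integral is at most $\mathcal N/2$.

Young's inequality and $\mu^2-\mu\ge\Lambda/(16\kappa)$ now turn (17) into
$$
\langle U,\mathcal LU\rangle\le\mu^2\|h\|^2+\mu^2\langle O,XO\rangle+C(\kappa/\Lambda)\mathcal N^2 .
$$
Take $f_a$ in (7) to be the normalization of $D^*p_a^{\otimes2}O$, or zero if this vector vanishes. Then $\mathcal N=\langle O,Z\rangle$, and hence
$$
\mathcal N^2\le\Gamma(Z)\,\langle O,(e^{\theta T}I-X)O\rangle .
$$
For small $c_1$, condition (15) gives $\langle U,\mathcal LU\rangle\le\mu^2e^{\theta T}\|U\|^2$. ∎

### D. The Epidemic Threshold

We can now prove the main result.

**Theorem 1 (Noise-corrected threshold).** *Let $G$ be a finite connected graph, let $\kappa$ be admissible, and let $0\le\varepsilon\le\kappa$. Put $\Lambda=\varepsilon-s$.*

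*(a) If $\Lambda\le-C_*\kappa J_1$, then $\mathbb P(\zeta>t)\le3Ne^{-|\Lambda|t/8}$ for all $t\ge0$.*

*(b) If $\Lambda\ge C_*\kappa J_1$, then $\mathbb P(\zeta>t)\ge e^{-\theta(t+1/\kappa)}$ for all $t\ge0$, where*
$$
\theta=\frac{C_*}\Lambda\,j\Big(\frac1{4\kappa}\Big).
$$

*(c) If $\Lambda\ge C_*\kappa J_1$ and $G$ is vertex-transitive, the bound in (b) holds for every $\theta>0$ such that*
$$
\Lambda\ge C_*\int_{1/\kappa}^\infty e^{-\theta t}j(t)\,dt .
$$

*Proof.* (a) Let $t_n$ be a sum of $n$ independent exponential times of rate $q$, independent of the epidemic. Submultiplicativity gives
$$
\mathbb P(\zeta>t_n)\le\mathbf 1^T(qR)^n\mathbf 1\le N\|qR\|^n .
$$
For $n=\lfloor qt/2\rfloor$, Markov's inequality gives $\mathbb P(t_n\le t)\ge1/2$. Thus $\mathbb P(\zeta>t)\le2N\|qR\|^n$. Now apply Proposition 1, using $n\ge\kappa t-1$ and $|\Lambda|\le\kappa$.

(b) For $z\in[-1,1]$, we have $(e^{\theta T}-z)^{-1}\le2+4z^2/(\theta T)$. Also, $0\le XZ\le e^2p_T^{\otimes2}Z$. By (8),
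$$
\Gamma(Z)\le CJ_1+CTj(T/2)/\theta .
$$
Since $T\in[1/(2\kappa),1/\kappa]$, condition (15) holds.

(c) Insert (12) into the integral form of (9), and use (6). On any graph, this gives
$$
0\le K_T-\tau\le\int_0^T\!\!\int_0^te^{2\varepsilon a}K_{T-t}S_aK_{t-a}\,da\,dt\le CTJ_0(I+P)K_T\le\tfrac1{12}(I+P)K_T. \tag{18}
$$
The last step uses admissibility. In particular, $\|K_T-\tau\|\le1/2$, so $\bar\tau=\tau/\mu$ has spectrum in $[-1/2,1]$.

On a vertex-transitive graph, $\mathsf L(\tau)=\mu I-\tau$. Since $T\ge1$, we have $I-P\preceq3(I-p_T)$. Applying (2) and (3) to (18) therefore gives
$$
\mu I-\tau\succeq\tfrac12(I-p_T).
$$
For $y,z\in[-1/2,1]$, we have $1-yz\ge\frac14(2-y-z)$. Hence
$$
I-X\succeq\tfrac14\big[(I-\bar\tau)\otimes I+I\otimes(I-\bar\tau)\big]\succeq c\,(I-p_T^{\otimes2}).
$$
It follows that $(e^{\theta T}I-X)^{-1}\preceq C(e^{\theta T}I-p_T^{\otimes2})^{-1}$. Expand the last inverse in a geometric series. Use the first bound of (8) for the terms $n\le8$, and the second for the others:
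$$
\Gamma(Z)\le CJ_1+CT^2\sum_{n\ge9}e^{-\theta nT}j(nT/4)\le CJ_1+CT\int_{2T}^\infty e^{-\theta t}j(t)\,dt .
$$
Since $2T\ge1/\kappa$, condition (15) holds again. ∎

**Remark 1 (Size of the error).** Consider graphs with $s\ge c\kappa$ and $J_1\to0$, and fix $\eta\in(0,1)$. The margin $C_*\kappa J_1$ is then $o(s)$. At $\varepsilon=(1-\eta)s$, the exponential decay rate of $\mathbb P(\zeta>t)$ is at least $\eta s/8$. At $\varepsilon=(1+\eta)s$, it is $o(s)$, because $j(1/(4\kappa))\le C\kappa^2J_1$. Without these two conditions, the margin need not be smaller than the shift.

On well-connected networks, survival lasts exponentially long.

**Proposition 3 (Long survival).** *In the setting of Theorem 1, suppose that, for some $\Theta\ge1$,*
$$
1-\nu_2\ge1/\Theta,\qquad\max\phi\le\Theta\min\phi,\qquad\kappa\le1/(4\Theta\log N).
$$
*There are $c',C'>0$, depending only on $\Theta$, such that $\Lambda\ge C'\kappa J_1$ implies*
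$$
\mathbb P\big(\zeta\le e^{c'N\Lambda^3/\kappa}\big)\le C'e^{-c'N\Lambda^3/\kappa}.
$$

*Proof.* Constants in this proof depend on $\Theta$. We may assume that $N\Lambda^3/\kappa$, and hence $\Lambda N$, is large.

Take $T$ from Lemma 3. The entries of $p_T$ and $Pp_T$ differ from those of $\phi\phi^T$ by at most $N^{-2}$. By (18), all entries of $\tau$ and $K_T$ lie in $[c/N,C/N]$. The leading eigenvector $\psi$ of $\tau$, normalized to have mean one, thus has entries in $[c,C]$. The row sums of $P$, and of $K_t$ for $t\le T$, are at most $C$.

*Drift.* Define $g(B)=\mathbb E\sum_{y\in\xi_T^B}\psi_y$. This function is increasing, and adding a node changes it by at most $C$. By Bonferroni's inequality and (13),
$$
g(B)\ge\mu\sum_{x\in B}\psi_x-\tfrac12\sum_{x,x'\in B,\ x\ne x'}(H_T\psi)_{xx'}. \tag{19}
$$
For $f\ge0$, the spectral gap gives
$$
\langle H_T\psi,ff^T\rangle\le C\int_0^T\|p_af\|^2da\le C\big(\|f\|^2+T\langle\phi,f\rangle^2\big). \tag{20}
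$$
If $|B|\le N/T$, the right side for $f=\mathbf 1_B$ is at most $C|B|$. Apply (19) to a random subset that retains each node of $B$ with probability $r$. This gives $g(B)\ge(cr-Cr^2)|B|$. Choosing a small constant $r$, we obtain $g(B)\ge c_2|B|$ for $|B|\le N/T$.

Next apply (19) to $\xi_T^B$. By (12), its pair moments are at most $ff^T+H_T\mathbf 1_B$, where $f=K_T\mathbf 1_B$ has entries at most $C|B|/N$. By (6), $H_T^*H_T\phi\le CJ_1\phi$. Together with (20), these bounds yield
$$
\mathbb E\,g(\xi_T^B)\ge\mu g(B)-CJ_1|B|-CT|B|^2/N\ge g(B)+c\Lambda T|B| \tag{21}
$$
whenever $|B|\le n_0:=\lfloor c_3\Lambda N\rfloor$, provided $c_3$ is small and $C'$ is large.

*Concentration.* Put $F_t(B)=\mathbb E\,g(\xi_{T-t}^B)$ and $\ell(B)=\sqrt N\sum_{x\in B}\phi_x$. Both change by at most $C$ when a node is added. The process $F_t(\xi_t)$ is a martingale. The drift of $\ell(\xi_t)$ is at most $\varepsilon\ell\le\ell/T$, and the total jump rate is at most $C\ell$.

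Let $b(t)=C_1\alpha^2T(e^{1-t/T}-1)$, where $0<\alpha\le1/(2C_1T)$. Then $0\le b\le\alpha$ and $b'+b/T=-C_1\alpha^2$. The relative drift of
$$
\exp\{-\alpha F_t(\xi_t)+b(t)\ell(\xi_t)\}
$$
is at most $(b'+b/T+C\alpha^2)\ell$. For large $C_1$, this process is therefore a supermartingale. By (21) and Markov's inequality, for $|B|\le n_0$,
$$
\mathbb P\big(g(\xi_T^B)\le g(B)\big)\le e^{-c\alpha\Lambda T|B|+C\alpha^2T|B|}\le e^{-c\Lambda^2T|B|},
$$
where we take $\alpha$ to be a small multiple of $\Lambda$.

*Iteration.* Call $B$ good if $g(B)\ge c_2n_0$. Every set with at least $n_0$ nodes is good, and every good set has at least $cn_0$ nodes. Thus each good set contains a good subset with size in $[cn_0,n_0]$. By monotonicity, a good state remains good after time $T$, except with probability $e^{-cN\Lambda^3/\kappa}$. Since $V$ is good and $T\ge1$, a union bound over consecutive blocks completes the proof. ∎

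## IV. Large Networks

### A. Networks Sampled from a Graphon

Let $W:[0,1]^2\to[0,1]$ be symmetric and piecewise Lipschitz. This means that $W$ is Lipschitz on each product of intervals from a finite partition of $[0,1]$. Let $T_W$ be its integral operator, and let $d_W(a)=\int_0^1W(a,b)\,db$. We call $W$ *connected* if $\int_{B\times B^c}W>0$ for every set $B$ of measure strictly between 0 and 1.

For connected $W$, the eigenvalue $\omega=\lambda_1(T_W)$ is simple and has an almost everywhere positive unit eigenfunction $\varphi$. Define
$$
c_W=\frac1\omega\int d_W\varphi^2=1+\frac1{2\omega}\iint W(a,b)\big(\varphi(a)-\varphi(b)\big)^2da\,db .
$$
Thus $c_W\ge1$, with equality exactly when $d_W$ is almost everywhere constant.

We sample $G$ on $\{1,\dots,N\}$ by joining distinct nodes $x,y$ independently with probability $\frac dNW(x/N,y/N)$, where $d=d_N$.

**Theorem 2 (Graphon threshold).** *Let $W$ be connected and piecewise Lipschitz, with $\inf d_W>0$. Suppose that $d/\log^3N\to\infty$ and $d/\sqrt N\to0$. Then, in probability,*
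$$
\lambda_1(A)=d\omega+c_W+o(1). \tag{22}
$$
*Put $r_N=d\omega+(c_W-1)/2$. For each $\eta>0$, there are $c,C>0$, depending on $W$ and $\eta$, such that the following hold with probability tending to one:*

*(a) if $\delta/\beta\ge r_N+\eta$, then $\delta\zeta\le Cd\log N$;*

*(b) if $\delta/\beta\le r_N-\eta$, then $\delta\zeta\ge e^{cN/d^2}$.*

Expansions such as (22) are classical [16], [17]. We include a proof that needs no assumption on the rank.

*Proof.* Constants depend on $W$. Estimates involving $G$ hold with probability tending to one.

*The mean matrix.* Let $\bar A=\mathbb EA$, with leading eigenvalue $\bar\lambda$ and nonnegative unit eigenvector $\bar\phi$. The step graphon of $(N/d)\bar A$ is within $O(N^{-1/2})$ of $W$ in $L^2$. Hence $\bar\lambda=d\omega+o(1)$, the spectral gap of $\bar A$ is at least $cd$, and the step function of $\sqrt N\bar\phi$ converges to $\varphi$ in $L^2$.

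The entries of $\bar A$ are at most $d/N$, and its row sums are at least $cd$. Since $\varphi>0$, only a small fraction of the entries of $\sqrt N\bar\phi$ lie below a sufficiently small constant. The equation $\bar A\bar\phi=\bar\lambda\bar\phi$ then gives $c\le\sqrt N\bar\phi_x\le C$ for every $x$.

*The eigenvector.* Put $\Xi=A-\bar A$ and $\rho=\sqrt{\log N/d}$. The entries of $\Xi$ are centered, bounded by one and independent up to symmetry. Their variances sum to at most $d$ in each row. The matrix Bernstein inequality [18] gives $\|\Xi\|\le Cd\rho$. The scalar inequality gives, uniformly in $x$,
$$
|(\Xi\bar\phi)_x|\le Cd\rho\,\bar\phi_x,\qquad\deg x=d\,\big(d_W(x/N)+o(1)\big).
$$
Therefore $1-\nu_2\ge c$ and $(1-C\rho)\bar\phi\le P\bar\phi\le(1+C\rho)\bar\phi$. It follows that
$$
e^{-C\rho t}\bar\phi\le p_t\bar\phi\le e^{C\rho t}\bar\phi .
$$
Take $t$ to be a large multiple of $\log N$. Then $\|p_t-\phi\phi^T\|\le N^{-2}$, while $\rho t\to0$. We conclude that $\phi_x=(1+o(1))\bar\phi_x$ uniformly. In particular, $G$ is connected, because its leading eigenvalue is simple and has a positive eigenvector.

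*The eigenvalue.* Let $b$ be the projection of $\Xi\bar\phi$ onto $\bar\phi^\perp$, and let $A_\perp$ be the compression of $A$ to that space. Since $A_\perp\preceq(\lambda-cd)I$, the Schur complement formula gives
$$
\lambda-\bar\lambda-\bar\phi^T\Xi\bar\phi=b^T(\lambda I-A_\perp)^{-1}b=\frac{\|b\|^2}\lambda+O\big(d^{-2}\|b\|\,\|A_\perp b\|\big).
$$
For deterministic $u$, we have $\operatorname{Var}(u^T\Xi\bar\phi)\le2(d/N)\|u\|^2$. Thus $\bar\phi^T\Xi\bar\phi=o(1)$ and $\mathbb E\|\bar A\Xi\bar\phi\|^2\le2d^3/N$.

The mean of $\|\Xi\bar\phi\|^2$ is
$$
\sum_{x,y}\bar A_{xy}(1-\bar A_{xy})\bar\phi_y^2=d\,(\omega c_W+o(1)).
$$
Its terms containing $\Xi_{xy}^2$ have total variance $O(d/N)$. Its terms containing $\Xi_{xy}\Xi_{xz}$ with $y<z$ are uncorrelated and have total variance $O(d^2/N)$. Hence $\|b\|^2/\lambda\to c_W$. Finally,
$$
\|A_\perp b\|\le\|\Xi\|\,\|b\|+\|\bar A\Xi\bar\phi\|=o(d^{3/2}),
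$$
which proves (22).

*The noise index.* The spectral gap and the bounds on $\phi$ imply $j(t)\le C/N+Ce^{-ct}/d$. Take $\kappa=C_2/d$ with $C_2$ large. Then $J_0\le C/d$, so $\kappa$ is admissible, and $J_1\le C/d+Cd^2/N\to0$. Since $v_x=O(1/d)$, first-order eigenvalue perturbation gives
$$
s=\sum_x\phi_x^2v_x+O(d^{-2}).
$$

Let $u_i$ be orthonormal eigenvectors of $P$. Put
$$
\Phi=\operatorname{Diag}(\phi),\qquad w_{il}=(u_i^T\Phi u_l)^2,\qquad z_{il}=\frac{\nu_i+\nu_l}{2(1+\kappa)}.
$$
Definition (4) gives $\sum_x\phi_x^2(1+v_x)=\sum_{i,l}w_{il}/(1-z_{il})$. We have $\sum w_{il}=1$, $\sum w_{il}z_{il}=0$, and
$$
\sum_{i,l}w_{il}z_{il}^2=\frac{\operatorname{tr}(\Phi^2P^2)+\operatorname{tr}(\Phi P\Phi P)}{2(1+\kappa)^2}=\frac{\sum_x\phi_x^2\deg x+\lambda}{2(1+\kappa)^2\lambda^2}=\frac{c_W+1+o(1)}{2\lambda}.
$$
Since $\sum_lw_{il}\le C/N$, the remainder $\sum w_{il}z_{il}^3/(1-z_{il})$ has absolute value at most
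$$
\frac CN\Big(\frac1\kappa+\sum_i|\nu_i|^3\Big).
$$
Weyl's inequality and $\operatorname{tr}\bar A^2\le d^2$ give $\sum_i|\nu_i|^3\le C+CN\rho^3$. The remainder is thus $o(1/d)$, and
$$
\lambda s\to\frac{c_W+1}2,\qquad\lambda\Lambda=\lambda(1-s)-\frac\delta\beta=r_N-\frac\delta\beta+o(1).
$$

*Conclusion.* The law of $\delta\zeta$ depends only on $\delta/\beta$ and is stochastically decreasing in it. We may therefore take $\delta/\beta=r_N\pm\eta$ with $\eta\le1/2$. Then $0\le\varepsilon\le\kappa$, and $|\Lambda|$ has order $1/d$, whereas $\kappa J_1=o(1/d)$. Theorem 1(a) and Proposition 3 give the two claims. ∎

**Remark 2 (Graphon versus network).** The largest eigenvalue of the actual network overestimates the critical ratio by $(c_W+1)/2+o(1)$. The graphon value $d\omega$ underestimates it by only $(c_W-1)/2+o(1)$. When $d_W$ is constant, the effects of sampling and of epidemic noise cancel at this order.

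### B. Transitive Networks

An infinite graph is a *local limit* of finite vertex-transitive graphs if, for each radius, its balls are eventually isomorphic to theirs. Examples include the Cayley graphs of infinite, finitely generated, residually finite groups.

Let $\mathcal R_c$ be the critical value of $\beta\Delta/\delta$ for survival forever, with positive probability, from one infected node. We use the following result of Aizenman and Jung [19, Proposition 1.1 and Theorem 1.2]: on a transitive graph of finite degree, $\mathbb E|\xi_t^x|$ decays exponentially whenever $\beta\Delta/\delta<\mathcal R_c$.

**Theorem 3 (Transitive threshold).** *Let $G_\infty$ be an infinite connected vertex-transitive graph of finite degree that is a local limit of finite connected vertex-transitive graphs. Let $\pi_n$ be the $n$-step return probability of its simple random walk, and let $\Sigma=\sum_{n\ge2}\pi_n$. There are universal $c,C>0$ such that $\Sigma\le c$ implies*
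$$
|\mathcal R_c-1-\Sigma|\le C\sum_{n\ge2}\min\{1,n\Sigma\}\,\pi_n. \tag{23}
$$

*Proof.* Along the approximating graphs, $j(t)\le1$ converges to
$$
j_\infty(t)=\sum_{n\ge0}e^{-t}\frac{t^n}{n!}\pi_{n+2},
$$
whose integral is $\Sigma$. For fixed $t$, the mean $\mathbb E|\xi_t^x|$ also converges, since infection paths with at least $r$ jumps contribute at most $\sum_{n\ge r}t^n/n!$.

Take $\kappa=C_3\Sigma$, where $C_3=\max\{2/c_0,C_*+3\}$. This margin is admissible on all sufficiently large approximating graphs. Define
$$
\mathcal E=\int_0^\infty\min\{1,\kappa(1+t)\}\,j_\infty(t)\,dt .
$$
Then $\Sigma^2\le\mathcal E\le\Sigma$. By Jensen's inequality, $\mathcal E$ is at most a constant times the sum in (23). For each fixed $\theta>0$, the quantities
$$
\kappa J_1,\qquad|s-\Sigma|,\qquad\int_{1/\kappa}^\infty e^{-\theta t}j(t)\,dt
$$
have limits at most $\mathcal E$. For the second one, we use $s=J_0/(1+\kappa)$.

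Put $\varepsilon_c=1-1/\mathcal R_c$ and $\varepsilon_\pm=\Sigma\pm(C_*+2)\mathcal E$, so that $\varepsilon_+\le\kappa$. We claim that $\varepsilon_-\le\varepsilon_c\le\varepsilon_+$.

The bound $\mathbb E|\xi_t^x|\le e^{\varepsilon t}$ shows that $\varepsilon_c\ge0$. For the lower bound we may thus assume $\varepsilon_-\ge0$. At $\varepsilon=\varepsilon_-$, Proposition 1 bounds
$$
\|qR\|=q\int_0^\infty e^{-qt}\,\mathbb E|\xi_t^x|\,dt
$$
by a number less than one, uniformly over large approximating graphs. The bound on the integral passes to $G_\infty$, so $\mathbb E|\xi_t^x|<1$ there for some $t$. Submultiplicativity gives extinction, and hence $\varepsilon_c\ge\varepsilon_-$.

Suppose that $\varepsilon_+<\varepsilon_c$, and take $\varepsilon=\varepsilon_+$. By [19], there is $t_0$ with $\mathbb E|\xi_{t_0}^x|<1/2$ on $G_\infty$. The same holds on all large approximating graphs, where it implies $\mathbb P(\zeta>nt_0)\le N2^{-n}$. Fix $0<\theta<(\log2)/t_0$ and then one sufficiently large graph. Letting $n\to\infty$ contradicts Theorem 1(c).

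The claim follows, and $\mathcal R_c=1+\varepsilon_c+O(\Sigma^2)$ gives (23). ∎

## V. Examples

*Stochastic block models.* Let the degree scale $d$ be as in Theorem 2. For Erdős–Rényi graphs, $W=1$. The largest eigenvalue is $d+1+o(1)$, and the critical ratio is $d+o(1)$. For two communities of relative sizes $1/5$ and $4/5$, with $W=1$ between them and $W=0$ inside them, we have $\omega=0.4$ and $c_W=1.25$. Up to $o(1)$, the values of $\delta/\beta$ are:

| Graphon prediction | Stochastic threshold | Spectral prediction $\lambda_1(A)$ |
|---|---|---|
| $0.4d$ | $0.4d+0.125$ | $0.4d+1.25$ |

*Overlapping groups.* Join two elements of $\{1,\dots,n\}^3$ when they differ in exactly one coordinate. Each individual then belongs to three groups of size $n$, and $\lambda=3(n-1)$. The eigenvalues of $P$ are $1-in/(3(n-1))$, with multiplicities $\binom3i(n-1)^i$, for $i=0,\dots,3$. Taking $\kappa$ to be a large multiple of $1/n$ gives $s=1/(2n)+O(n^{-2})$ and $J_1=O(1/n)$. By Theorem 1(a) and Proposition 3, the extinction time passes from $O(n\log n)$ to exponentially large in $n$ at
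$$
\delta/\beta=\lambda-3/2+o(1).
$$
The pair approximation of [4] predicts $\lambda-1$ on every regular graph. The index also accounts for the short cycles.

*Spread-out lattices.* Fix $k\ge3$, and join distinct points of $\mathbb Z^k$ at $\ell^\infty$ distance at most $L$. This graph is a local limit of tori, and $\pi_n=O(L^{-k}n^{-k/2})$ by [9, (1.10)]. As $L\to\infty$, Theorem 3 gives
$$
\mathcal R_c=1+\sum_{n\ge2}\pi_n+\begin{cases}O(L^{-9/2}),&k=3,\\ O(L^{-8}\log L),&k=4,\\ O(L^{-2k}),&k\ge5.\end{cases}
$$
The last line recovers the result of [9] for this graph. The first two improve the error $o(L^{-k})$ of [8].

## VI. Conclusion

The noise index of the linearized SIS model gives a correction to the spectral threshold of the stochastic epidemic, with an error controlled by the same linear dynamics. For the sparse graphon samples of Theorem 2, this correction determines the critical ratio up to $o(1)$. It also shows that the graphon predicts this ratio better than the largest eigenvalue of the network does.

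Several questions remain open. On general graphs, Theorem 1(b) bounds the extinction rate but does not give exponentially long survival. Theorem 2 does not cover bounded degrees, and we do not know the optimal error in (23). It would also be useful to study vaccination and treatment policies that minimize the corrected eigenvalue in (1).

## References

[1] R. Vizuete, P. Frasca, and F. Garin, "Graphon-based sensitivity analysis of SIS epidemics," *IEEE Control Syst. Lett.*, vol. 4, 2020. arXiv:1912.10330.

[2] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," *Proc. IEEE INFOCOM*, 2005.

[3] P. Van Mieghem, J. Omic, and R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[4] A. S. Mata and S. C. Ferreira, "Pair quenched mean-field theory for the susceptible-infected-susceptible model on complex networks," *EPL*, vol. 103, 2013. arXiv:1305.5153.

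[5] M. Ogura and V. M. Preciado, "Second-order moment-closure for tighter epidemic thresholds," *Syst. Control Lett.*, vol. 113, 2018. arXiv:1706.08602.

[6] D. Nam, O. Nguyen, and A. Sly, "Critical value asymptotics for the contact process on random graphs," *Trans. Amer. Math. Soc.*, vol. 375, 2022. arXiv:1910.13958.

[7] M. Bramson, R. Durrett, and G. Swindle, "Statistical mechanics of crabgrass," *Ann. Probab.*, vol. 17, 1989.

[8] R. Durrett and E. Perkins, "Rescaled contact processes converge to super-Brownian motion in two or more dimensions," *Probab. Theory Related Fields*, vol. 114, 1999.

[9] R. van der Hofstad and A. Sakai, "Critical points for spread-out self-avoiding walk, percolation and the contact process above the upper critical dimensions," *Probab. Theory Related Fields*, vol. 132, 2005. arXiv:math/0402050.

[10] N. Gast and B. Van Houdt, "A refined mean field approximation," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, 2017.

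[11] L. Ying, "Second-order steady-state approximation of heterogeneous mean-field models," arXiv:2611.24123, 2026.

[12] C. Landim, J. Quastel, M. Salmhofer, and H.-T. Yau, "Superdiffusivity of asymmetric exclusion process in dimensions one and two," *Comm. Math. Phys.*, vol. 244, 2004.

[13] R. Holley and T. M. Liggett, "Generalized potlatch and smoothing processes," *Z. Wahrsch. Verw. Gebiete*, vol. 55, 1981.

[14] D. Griffeath, "The binary contact path process," *Ann. Probab.*, vol. 11, 1983.

[15] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[16] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, 1981.

[17] A. Chakrabarty, S. Chakraborty, and R. S. Hazra, "Eigenvalues outside the bulk of inhomogeneous Erdős–Rényi random graphs," *J. Stat. Phys.*, vol. 181, 2020.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

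[19] M. Aizenman and P. Jung, "On the critical behavior at the lower phase transition of the contact process," *ALEA*, vol. 3, 2007. arXiv:math/0603227.
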